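# Online Conformal Prediction With Queries: A One-Step Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online conformal prediction beyond feedback, a learner can see a label only by giving up that round's prediction. Skalse, Pona, Simeone and Paoletti showed that their algorithm `OCPQ` nevertheless has expected regret $O(T^{2/3})$, and hence expected coverage at least $\beta-O(T^{-1/3})$. Existing proofs of such bounds establish a full-information regret inequality for estimated rewards and then transfer it to the rewards actually collected. We give a direct proof, for the same algorithm and with the same constants, whose core is one conditional expectation. It uses no full-information regret bound and no lemmas about reward estimators. Raising the potential in this proof to a power also gives their high-probability bound, with a smaller constant and no lower-order terms.

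## 1 Introduction

A classifier is easier to rely on when it reports how uncertain it is. *Conformal prediction* does this by replacing a single predicted label with a set of labels [1]. *Online conformal prediction* (OCP) adjusts these sets over time, so that they contain the true label often enough on arbitrary data streams [2].

Skalse et al. [3] recently studied a version of OCP in which each round is spent either on a prediction or on a request for the label. Their main theorem bounds the expected regret of an algorithm called `OCPQ`. From it they deduce, for any target $\beta$, the coverage guarantee
$$\mathbb E[p_{\rm cover}]\ge\beta-O(T^{-1/3}).$$

Their proof, like the classical one that it adapts, is indirect. It first analyses a fictitious learner who plays mixtures of thresholds and collects estimated rewards. It then relates that learner to the real one.

In this paper, we remove the fictitious learner and follow the single ratio
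$$\Phi=\frac{\exp(c\cdot\text{regret suffered on prediction rounds})}{\text{probability assigned to the best threshold}}.$$
A prediction changes only the numerator, and a query changes only the denominator. For the right constant $c$, the two effects cancel to first order, separately for each threshold. The expectation of $\Phi$ therefore grows slowly. Since the denominator is at most $1$, this bounds the regret. The complete argument is in Appendix A.1.

### 1.1 Problem Formulation

We use the setting of [3]. A stream $z^T=\langle(x_t,y_t)\rangle_{t=1}^T$ of inputs and labels is fixed in advance, with labels in a finite set $\mathcal Y$. A classifier $C$ supplies probabilities $p_C(y\mid x)$. The learner has a finite set of *thresholds* $M\subset[0,1]$ containing $0$ and $1$, and threshold $m$ determines the prediction set
$$\Gamma_C(x,m)=\Big\{y\in\mathcal Y:\ p_C(y\mid x)\ge\max_{y'}p_C(y'\mid x)-m\Big\}.$$
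In particular, $\Gamma_C(x,1)=\mathcal Y$.

After seeing $x_t$, the learner chooses $a_t\in M\cup\{\texttt{query}\}$. Choosing a threshold outputs $\Gamma_C(x_t,a_t)$ and reveals nothing. Choosing $\texttt{query}$ outputs nothing and reveals $y_t$. We write $a^t=\langle a_1,\dots,a_t\rangle$, and we let $Q$ be the total number of queries. The *coverage rate* is
$$p_{\rm cover}=\frac1T\,\big|\{t:\ a_t\in M\text{ and }y_t\in\Gamma_C(x_t,a_t)\}\big|.$$

### 1.2 Related Work

**OCP and Regret.** Yang et al. [4] derive coverage from regret under semi-bandit feedback. The setting, algorithm and reward considered here are those of [3], as is the short passage from regret to coverage in Theorem 2.

**Label-Efficient Prediction.** `OCPQ` adapts the label-efficient forecaster of Cesa-Bianchi, Lugosi and Stoltz [5], and it is close to their forecaster for games with a revealing action [6]. The simplest earlier argument that we know for the main theorem is the one in [5] and [7, Chapter 6]. It combines the regret analysis of exponential weights [8] with the unbiasedness of the reward estimates. Recent analyses, such as [9], retain this structure. Appendix B compares a streamlined form of it with our proof.

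**Potential and Moment Arguments.** Our ingredients have precedents. Exponential weights can be analysed by following the logarithm of the comparator's probability, as in [10]. Exponential supermartingales are the standard route to tail bounds [11]. Moment generating functions appear in the algorithm design of Lattimore and Szepesvári [12].

The closest idea is due to Foster et al. [13]. Their objective adds the expected one-round regret to an exponential moment of estimated reward differences from the comparator, and that moment is of the kind we meet on query rounds. We place the *realised* regret in the exponent as well. The two kinds of round then become two terms of the same average.

### 1.3 Contributions

- We prove the main regret theorem of [3] at full strength from one potential, using only elementary bounds on $e^x$ and Jensen's inequality.
- We obtain a sharper form of the high-probability theorem of [3] from the same calculation, without a martingale Bernstein inequality.
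- We recover the corresponding coverage guarantees and observe that they also hold against adaptive adversaries.

## 2 Online Conformal Prediction With Queries

This section recalls the definitions that we need from [3].

### 2.1 The Auxiliary Reward

**Definition 1.** Fix $\beta\in[0,1]$. Set $R(\texttt{query},t)=0$, and for $m\in M$ set
$$R(m,t)=\big(1-m(1-\beta)\big)\cdot\mathbf 1\{y_t\in\Gamma_C(x_t,m)\}.$$
The *regret* of an action sequence is
$$\operatorname{reg}(a^T)=\max_{m\in M}\sum_{t=1}^TR(m,t)-\sum_{t=1}^TR(a_t,t).$$

The regret bounds below use only the fact that all rewards lie in $[0,1]$.

### 2.2 The OCPQ Algorithm

The algorithm has a query rate $\epsilon$ and a learning rate $\eta$. It keeps a score $\hat Z_{m,t}$ for each threshold. For $t=1,\dots,T+1$, the scores define the probabilities
$$p_{m,t}=\frac{\exp(\eta\hat Z_{m,t})}{\sum_{i\in M}\exp(\eta\hat Z_{i,t})}.$$

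> **Algorithm 1 (`OCPQ` [3]).** Start from $\hat Z_{m,1}=0$ for all $m$. On round $t$, use fresh randomness to do one of the following.
>
> - With probability $\epsilon$, query, and set $\hat Z_{m,t+1}=\hat Z_{m,t}+1-\frac{1-R(m,t)}{\epsilon}$ for all $m$.
> - Otherwise, draw a threshold $a_t$ from $(p_{m,t})_{m\in M}$, and set $\hat Z_{m,t+1}=\hat Z_{m,t}+1$ for all $m$.

For $T\ge8$, we call $\epsilon=T^{-1/3}$ and $\eta=T^{-2/3}\sqrt{\ln|M|}$ the *standard parameters*. The condition on $T$ says exactly that $\epsilon\le1/2$.

## 3 Theoretical Results

We state the results here and prove them in Appendix A. The theorems and corollaries are numbered as in [3]. The first is the main theorem.

**Theorem 1.** *Let $\eta>0$ and $\epsilon\in(0,1/2]$. For every stream and classifier, Algorithm 1 satisfies*
$$\mathbb E[\operatorname{reg}(a^T)]\le B:=\frac{\ln|M|}{\eta}+\epsilon T+\frac{\eta T}{\epsilon}.$$
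*With the standard parameters, $B=T^{2/3}\big(2\sqrt{\ln|M|}+1\big)$.*

Comparing the learner with the threshold $m=1$ turns any regret bound into a coverage bound.

**Theorem 2.** *Every action sequence satisfies $p_{\rm cover}\ge\beta-\operatorname{reg}(a^T)/T$.*

**Corollary 1.** *With the standard parameters,*
$$\mathbb E[p_{\rm cover}]\ge\beta-\frac{2\sqrt{\ln|M|}+1}{T^{1/3}}.$$

Our proof of Theorem 1 bounds an exponential moment, so little more is needed to bound the upper tail.

**Theorem 3.** *Let $\eta>0$, $\epsilon\in(0,1/2]$ and $\delta\in(0,1)$. For every stream and classifier, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\operatorname{reg}(a^T)\le B+\frac52\sqrt{\frac{T\ln(2/\delta)}{\epsilon}}.$$

This bound is smaller than that of [3, Theorem 3] for every choice of parameters (see Appendix B.2).

**Corollary 2.** *With the standard parameters, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
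$$p_{\rm cover}\ge\beta-\frac{2\sqrt{\ln|M|}+\frac52\sqrt{\ln(2/\delta)}+1}{T^{1/3}}.$$

Adaptive adversaries are listed as future work in [3]. For coverage they require no new argument, as one would expect from the treatment of non-oblivious opponents in [5].

**Proposition 1.** *Corollaries 1 and 2 remain true if each $(x_t,y_t)$ is chosen as a function of the earlier actions $a^{t-1}$.*

## 4 Discussion

**Conclusions and Significance.** In `OCPQ`, one distribution plays two roles. It selects the threshold on a prediction round, and it determines how the weights are renormalised on a query round. Our potential makes both roles appear in one sum, where their first-order contributions cancel. The mean and the tail of the regret are then controlled by the same calculation.

**Limitations and Future Work.** What we contribute is the proof, since the algorithm and the $T^{2/3}$ rate were already known. We have not optimised constants. The classical argument with Hoeffding's lemma improves the term $\eta T/\epsilon$, both here and in [3], by a factor of $8$. Our cancellation also relies on predictions being drawn from the exponential weights themselves. It would be interesting to find a similar potential for games in which the prediction actions must also explore.

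## Appendix A: Proofs

### A.1 The Main Regret Bound

**Proof of Theorem 1.** The regret never exceeds $T$, so we may assume that $\eta\le\epsilon\le1-\epsilon$. Fix a threshold $m^\star$ with the largest total reward, and let $g_{m,t}=R(m^\star,t)-R(m,t)\in[-1,1]$. Define
$$D_t=\sum_{j\le t:\ a_j\in M}g_{a_j,j},\qquad\Phi_t=\frac{\exp\big(\eta D_t/(1-\epsilon)\big)}{p_{m^\star,t+1}},$$
so that $\Phi_0=|M|$.

Predicting with threshold $m$ on round $t$ leaves the probabilities unchanged, so it multiplies $\Phi$ by $e^{\eta g_{m,t}/(1-\epsilon)}$. A query leaves $D$ unchanged and multiplies each ratio $p_{m,t}/p_{m^\star,t}$ by $e^{-\eta g_{m,t}/\epsilon}$. These ratios sum to $1/p_{m^\star,t}$, so a query multiplies $\Phi$ by $\sum_mp_{m,t}e^{-\eta g_{m,t}/\epsilon}$. Hence
$$\mathbb E\Big[\frac{\Phi_t}{\Phi_{t-1}}\,\Big|\,a^{t-1}\Big]=\sum_{m\in M}p_{m,t}\Big[(1-\epsilon)\,e^{\eta g_{m,t}/(1-\epsilon)}+\epsilon\,e^{-\eta g_{m,t}/\epsilon}\Big]\le1+\frac{\eta^2}{\epsilon(1-\epsilon)}.\tag{1}$$
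The inequality uses $e^x\le1+x+x^2$ for $|x|\le1$. In each bracket the linear terms cancel, and the quadratic terms total at most $\eta^2/(1-\epsilon)+\eta^2/\epsilon$.

Now use Jensen's inequality and $p_{m^\star,T+1}\le1$ on the left, and iterate (1) on the right:
$$\exp\Big(\frac{\eta\,\mathbb E[D_T]}{1-\epsilon}\Big)\le\mathbb E[\Phi_T]\le|M|\exp\Big(\frac{\eta^2T}{\epsilon(1-\epsilon)}\Big).$$
Thus $\mathbb E[D_T]\le\ln|M|/\eta+\eta T/\epsilon$. Each query adds at most $1$ to the regret, so $\operatorname{reg}(a^T)\le D_T+Q$. Since $\mathbb E[Q]=\epsilon T$, the theorem follows. ∎

### A.2 The High-Probability Bound

We keep the notation above. To count the queries, we use Hoeffding's inequality [14] for a $\mathrm{Binomial}(T,\epsilon)$ variable: $\Pr(Q\ge\epsilon T+v)\le e^{-2v^2/T}$ for all $v>0$.

**Proof of Theorem 3.** Put
$$L=\ln(2/\delta),\qquad u=\sqrt{TL/\epsilon},\qquad\theta=\eta+\sqrt{\epsilon L/T}.$$
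Then $\theta T/\epsilon=\eta T/\epsilon+u$ and $L/\theta\le u$. If $\theta>\epsilon$, the claimed bound exceeds $T$, so we may assume that $\theta\le\epsilon$.

Consider $\Phi^{\theta/\eta}$. Predicting with threshold $m$ multiplies it by $e^{\theta g_{m,t}/(1-\epsilon)}$. Since $\theta/\eta\ge1$, Jensen's inequality shows that a query multiplies it by
$$\Big(\sum_mp_{m,t}\,e^{-\eta g_{m,t}/\epsilon}\Big)^{\theta/\eta}\le\sum_mp_{m,t}\,e^{-\theta g_{m,t}/\epsilon}.$$
The upper bound in (1) therefore holds for $\Phi^{\theta/\eta}$, with $\theta$ in place of $\eta$. Iterating it gives
$$\mathbb E\big[e^{\theta D_T/(1-\epsilon)}\big]\le\mathbb E\big[\Phi_T^{\theta/\eta}\big]\le|M|^{\theta/\eta}\exp\Big(\frac{\theta^2T}{\epsilon(1-\epsilon)}\Big).$$
By Markov's inequality, with probability at least $1-e^{-L}=1-\delta/2$,
$$D_T\le(1-\epsilon)\Big(\frac{\ln|M|}{\eta}+\frac L\theta\Big)+\frac{\theta T}{\epsilon}\le\frac{\ln|M|}{\eta}+\frac{\eta T}{\epsilon}+2u.$$
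Also, $\Pr(Q\ge\epsilon T+u/2)\le e^{-L/(2\epsilon)}\le\delta/2$. A union bound gives $\operatorname{reg}(a^T)\le D_T+Q\le B+\frac52u$ with probability at least $1-\delta$. ∎

### A.3 Coverage

For completeness, we include the argument of [3] that converts regret into coverage.

**Proof of Theorem 2 and Corollaries 1 and 2.** A round earns at most $1$ if its label is covered, and $0$ otherwise. Moreover, $R(1,t)=\beta$ for every $t$. Therefore
$$T\,p_{\rm cover}\ge\sum_tR(a_t,t)\ge\sum_tR(1,t)-\operatorname{reg}(a^T)=\beta T-\operatorname{reg}(a^T).$$
The corollaries follow from Theorems 1 and 3 with the standard parameters. ∎

**Proof of Proposition 1.** Repeat Appendices A.1 and A.2 with $m^\star=1$, and with $\beta T-T\,p_{\rm cover}$ in place of the regret. Those proofs use only two facts about the regret, namely that it is at most $T$ and at most $D_T+Q$. The first is clear for the new quantity. The second holds because
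$$\beta T-T\,p_{\rm cover}\le\sum_t\big(R(1,t)-R(a_t,t)\big)\le D_T+Q.$$
The numbers $p_{m,t}$ and $g_{m,t}$ are still determined by $a^{t-1}$, so the conditional expectations are unchanged. ∎

## Appendix B: Comparisons

### B.1 The Classical Proof

The most economical form of the classical argument that we know views `OCPQ` as exponential weights with rate $\lambda=\eta/\epsilon$, run on the queried rounds alone. It introduces the mixture regrets $\bar g_t=\sum_mp_{m,t}g_{m,t}$, and it takes three steps before paying for the queries.

1. **A full-information regret theorem** [7, Theorem 2.2]:
$$\sum_{t:\ a_t=\texttt{query}}\bar g_t\le\frac{\ln|M|}{\lambda}+\frac{\lambda Q}{8}.$$
To prove it, one bounds the logarithm of the total weight from below, bounds each of its increments in terms of the mixture reward, and telescopes.
2. **A transfer from queried rounds to all rounds.** The left side has expectation $\epsilon\sum_t\mathbb E[\bar g_t]$.
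3. **A transfer from mixtures to sampled thresholds.** One has $\mathbb E[D_T]=(1-\epsilon)\sum_t\mathbb E[\bar g_t]$.

Most of the work lies in the first step, which is often quoted rather than proved. Appendix A.1 is about as long as a proof of that step alone, and it needs neither transfer.

The saving is larger for tail bounds, where the transfers require concentration inequalities. The proof in [3] splits the regret into an estimated regret and two error terms, and it applies a Bernstein-type inequality three times. Appendix A.2 reuses (1) and adds only a binomial tail bound for the number of queries.

### B.2 The High-Probability Bounds

In its general form, the bound of [3, Theorem 3] is
$$B+\frac{2n}{\epsilon}+\eta T+\frac{\eta n}{\epsilon^2},\qquad n=2\sqrt{\epsilon T\ln(3/\delta)}+2\ln(3/\delta).$$
Our Theorem 3 implies it, because
$$\frac{2n}{\epsilon}\ge4\sqrt{\frac{T\ln(3/\delta)}{\epsilon}}>\frac52\sqrt{\frac{T\ln(2/\delta)}{\epsilon}}.$$
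For example, take $T=10^6$, $|M|=10$ and $\delta=0.01$, with the standard parameters. The bound of [3] is then about $1.39\cdot10^5$, and ours is about $0.98\cdot10^5$.
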